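# An Exact Threshold for Identifying Policy Values under Network Interference without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

When units have many neighbors, independent assignment at a common rate gives them all almost the same treated fraction, so the exposures needed to evaluate another policy are never observed. Recent work responds with Lipschitz bounds. We ask when the policy value is nevertheless point identified, meaning uniformly consistently estimable from one network. We assume that interference decays with distance, at any rate. We also assume that hidden adaptive rules reading $k$ treatments reproduce the outcomes up to average error $O(e^{-\ell(k)})$, under every policy on the segment from the logging policy to the target. For two distinct Bernoulli policies with nondegenerate logging, regular graphs of degree $\Delta\gg\log n$, and $\ell$ varying regularly between $\sqrt k$ and $k$, we prove that the value is identified if and only if

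$$\Delta=n^{o(1)}\qquad\text{and}\qquad \sum_{k\ge1}\frac{\sqrt{\ell(k)}}{k^{3/2}}=\infty .$$

An error of $\exp(-k/\log^2k)$ therefore suffices, while $\exp(-k/\log^{2+\varepsilon}k)$ does not. Sufficiency holds for unit-specific propensities and all graphs of maximum degree $n^{o(1)}$, and an explicit linear estimator attains it. When the series converges, we bound the remaining uncertainty from above and below.

## 1 Introduction

Off-policy evaluation usually relies on overlap between the logging and target policies and on the absence of interference. Wang, Liu and Zhang (2026) ask how much can be learned when both fail. They truncate interference at a fixed radius and, following Khan, Saveski and Ugander (2024), extrapolate with a Lipschitz condition. The result is an interval whose width grows with the distance to the observed exposures.

On a well-connected network that distance does not shrink with the sample size. If units are treated with probability $p$ and all degrees are much larger than $\log n$, then with high probability every treated fraction is $p+o(1)$. No unit is seen under the conditions that another rate $q$ would create. Existing consistency guarantees cover influence sets of logarithmic size or interactions of exactly low order (Cortez-Rodriguez, Eichhorn and Yu, 2023; Loomba and Eckles, 2026). Contagion models generally have neither property.

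This leaves open where point identification ends and partial identification begins. We locate the boundary for a nonparametric family of models indexed by *how many* treatments must be read to determine an outcome. Which treatments are read, and how they are combined, is unknown and may differ for every unit. If $k$ treatments suffice up to error $e^{-\ell(k)}$, the deciding condition is

$$\sum_{k\ge1}\sqrt{\ell(k)}\,k^{-3/2}=\infty. \tag{1}$$

The rate at which interference decays with distance does not enter.

Under Assumptions 2.1 and 2.2 below, our contributions are:

- **An exact threshold.** For Bernoulli policies on regular graphs with $\Delta\gg\log n$, the value is identified exactly when $\Delta=n^{o(1)}$ and (1) holds (Theorem 4.1).
- **An estimator.** An explicit linear estimator has a finite-sample error bound on any graph. It needs no exposure mapping and allows deterministic targets (Theorem 3.3).
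- **The extent of partial identification.** On the same regular graphs with $\Delta=n^{o(1)}$, we give upper and lower bounds of the same form on the limiting minimax error when (1) fails. For one-hop interference and $\Delta\ge\log^3n$, we also bound its dependence on $n$ (Theorem 4.2).

## 2 Model and Notation

Let $G$ be an undirected graph on $\{1,\dots,n\}$, and let $B_S(i)$ be the ball of radius $S$ around $i$. The logging policy $\pi_b$ treats units independently with known probabilities $p_j\in[\alpha,1-\alpha]$, where $0<\alpha\le1/2$. The target $\pi_e$ treats them independently with probabilities $q_j\in[0,1]$. Fix $\delta\in(0,1]$ with $|q_j-p_j|\le\delta$ for all $j$. For $t\in[0,1]$, let $\pi_t$ be the product policy with probabilities $p_j(t)=p_j+t(q_j-p_j)$.

Potential outcomes $Y_i(d)=Y_i(d,\omega)\in[-1,1]$ depend on the full assignment $d$ and on a latent variable $\omega$ independent of the assignment. The law of $\omega$ is arbitrary, so outcomes may be deterministic or have arbitrarily dependent noise. We observe one $D\sim\pi_b$ and $Y_i=Y_i(D)$. The *policy curve* is

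$$V(t)=\frac1n\sum_i\sum_d\pi_t(d)\,Y_i(d),$$

and the estimand is $V(1)$, the value for the realized population. We write $\mathbb E_t$ for expectation over $\omega$ and $D\sim\pi_t$, and $\mathbb E=\mathbb E_0$.

A *$k$-query rule* is a decision tree of depth at most $k$, which may depend on $\omega$. It reads treatments one at a time, choosing each from what it has seen, and outputs a number.

A *profile* is a function $\ell:(0,\infty)\to(0,\infty)$ with $\ell(x)/x$ nonincreasing, $\ell(x)/\sqrt x$ nondecreasing and $\ell(1)\le1$. Examples are $x^\gamma$ for $\gamma\in[1/2,1]$, and $x/\log^b(x+x_0)$ for $b\ge0$ and large $x_0$. Fix $C_0\ge1$.

**Assumption 2.1 (Query profile).** For all $i$ and $k\ge1$ there is a $k$-query rule $Y_i^{(k)}$ with values in $[-1,1]$ such that

$$\frac1n\sum_i\mathbb E_t\big|Y_i-Y_i^{(k)}\big|\le C_0e^{-\ell(k)}\qquad\text{for all }t\in[0,1].$$

**Assumption 2.2 (Approximate neighborhood interference; Leung, 2022).** Let $D^{(i,S)}$ equal $D$ on $B_S(i)$ and an independent copy $D'\sim\pi_b$ elsewhere. For all $S\ge1$,

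$$\frac1n\sum_i\mathbb E\big|Y_i(D)-Y_i(D^{(i,S)})\big|\le\theta(S).$$

The minimax error is $R_n=\inf_{\widehat V}\sup\mathbb E|\widehat V-V(1)|$, where the supremum is over models satisfying both assumptions. The value is *identified* if $R_n\to0$.

**Discussion of assumptions.** Assumption 2.1 does not involve the graph. The analyst sees neither the rules nor the treatments they read. Different realizations of $\omega$ may read different neighbors, so a unit's mean outcome can depend on all of its neighbors through interactions of every order. Assumption 2.2 is an averaged form of the truncation condition of Wang et al. (2026), and is needed only under the logging policy. Here every assignment has positive probability, and overlap fails because the relevant exposures are too rare to occur. We do not treat units with zero propensity.

Three derived quantities appear throughout:

$$\rho(s)=\sqrt{s\,\ell^{-1}(s)},\qquad P_r=\prod_{s=1}^r\rho(s),\qquad \Sigma(a,N)=\sum_{a\le s\le N}\frac1{\rho(s)} .$$

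Condition (1) is equivalent to $\Sigma(1,\infty)=\infty$ (Appendix B.1).

## 3 Framework

We estimate derivatives of the policy curve at the logging policy and carry them to the target in short steps.

**Smoothness from the query profile.** Put $A=10\delta/\sqrt\alpha$.

**Lemma 3.1.** *Under Assumption 2.1, for all $r\ge0$ and $t\in[0,1)$,*

$$\mathbb E|V^{(r)}(t)|\le C\,P_r\Big(\frac{A}{\sqrt{1-t}}\Big)^r,$$

*where $C$ depends only on $\ell$ and $C_0$.*

A bound of this form defines a Denjoy–Carleman class. Its members are determined by their derivatives at one point exactly when $\sum_s1/\rho(s)=\infty$, even if their Taylor series diverge.

**Derivatives at the logging policy.** Let $\psi_j=(q_j-p_j)(D_j-p_j)/\{p_j(1-p_j)\}$, and let $e_r$ be the $r$th elementary symmetric polynomial. For a radius $S$, set

$$W_{i,r}=e_r\big(\psi_j:j\in B_S(i)\big),\qquad \widehat v_r=\frac{r!}{n}\sum_iY_iW_{i,r}.$$

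Let $H=\max\{2,\max_i|B_S(i)|\}$. Call an integer $m\ge1$ *admissible* if

$$(eH/\alpha)^{m+1}\le\sqrt n \tag{2}$$

and some integer $k\ge m$ satisfies

$$2m\log\frac{6e^2k}{\alpha m}\le\ell(k)\le\log\frac1{\theta(S)}. \tag{3}$$

For fixed $m$, condition (3) holds once $\theta(S)$ is small enough.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, if $m$ is admissible, then for all $r\le m$,*

$$\mathbb E|\widehat v_r-V^{(r)}(0)|\le Ce^{-m}\,r!\,\delta^r,$$

*where $C$ depends only on $\ell$ and $C_0$.*

**Algorithm 1 (Repeated re-expansion).** The inputs are the data, the two policies, $\ell$, and integers $S\ge1$ and $1\le a\le m$.

1. Form $Q_m(t)=\sum_{r<m}\widehat v_r\,t^r/r!$.
2. For $a\le r\le m$, set $y_r=\Sigma(a,r)/\Sigma(a,m)$ and $t_r=1-y_r^2$.
3. For $r=m,m-1,\dots,a+1$, let $Q_{r-1}$ be the Taylor polynomial of degree $r-2$ of $Q_r$ at $t_{r-1}$.
4. Output $\widehat V=Q_a(1)$.

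Each step moves toward the target and discards the highest derivative. The output is linear in the outcomes. Given the balls, it takes $O(nHm+m^3)$ arithmetic operations.

**Theorem 3.3 (Finite-sample error).** *Under Assumptions 2.1 and 2.2, suppose $m$ is admissible and $\Sigma(a,m)\ge82\,\delta/\sqrt\alpha$. Then*

$$\mathbb E|\widehat V-V(1)|\le Ce^{-a},$$

*where $C$ depends only on $\ell$ and $C_0$.*

Giving up the $s$th derivative buys a step of length about $1/\rho(s)$. If these lengths have an infinite sum, any target can be reached with arbitrarily many derivatives left.

## 4 Theoretical Analysis

Except in Corollary 4.4, or where stated otherwise, $p_j\equiv p\in(0,1)$ and $q_j\equiv q\in[0,1]$ are fixed and distinct. We take $\delta=|q-p|$ and $\alpha=\min(p,1-p)$. Let $a_N(\eta)$ be the largest integer $a\ge1$ with $\Sigma(a,N)\ge\eta$, or $0$ if there is none.

**The identification threshold.**

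**Theorem 4.1.** *Fix a profile $\ell$ and a sequence $\theta(S)\ge0$ tending to zero. Let the graphs be $\Delta$-regular, with $\Delta/\log n\to\infty$.*

1. *$R_n\to0$ if and only if $\Delta=n^{o(1)}$ and (1) holds.*
2. *If $\Delta=n^{o(1)}$ and (1) fails, then*
$$c\,e^{-20\,a_\infty(c\delta)}\le\liminf_nR_n\le\limsup_nR_n\le C\,e^{-a_\infty(C\delta)},$$
*where $c,C>0$ depend only on $\ell$, $C_0$ and $\alpha$.*

*The "if" statement and the upper bound hold for all graphs of maximum degree $n^{o(1)}$, and for unit-specific $p_j,q_j$ as in Section 2.*

For $\ell(k)=k/\log^b(k+x_0)$, condition (1) holds exactly when $b\le2$. For $\ell(k)=k^\gamma$ with $\gamma\in[1/2,1)$ it fails. Both limits in part 2 then have the form

$$\exp\big\{-\Theta\big(\delta^{-2\gamma/(1-\gamma)}\big)\big\}\qquad\text{as }\delta\to0 .$$

So the remaining uncertainty is positive for every policy shift, but smaller than any power of the shift. Lipschitz extrapolation alone leaves uncertainty of order $\delta$.

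When (1) fails, the proof gives two one-hop models whose data distributions merge in total variation while their values stay apart. In each, the mean outcome is one smooth function of the treated fraction, common to all units. After rescaling, these models satisfy the graph-augmented smoothness condition of Wang et al. (2026) with any positive constant. Adding that condition therefore does not move the threshold. Some growth of the degree is needed for the converse, because inverse probability weighting is consistent under one-hop interference with bounded degree.

**Dependence on the sample size.** Put $N=\log n/\log\Delta$. Up to constants, this is the number of derivatives that the data reveal.

**Theorem 4.2.** *Let $\theta\equiv0$, so that interference is confined to one hop. Let the graphs be $\Delta$-regular with $\log^3n\le\Delta=n^{o(1)}$.*

1. *If $\ell(x)/x\to0$, then for all large $n$, with constants as in Theorem 4.1,*
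$$c\,e^{-20\,a_N(c\delta)}\le R_n\le C\,e^{-a_N(C\delta)} .$$
2. *Otherwise $\log(1/R_n)\asymp\log n/\log\Delta$, with constants that may also depend on $\delta$.*

**Tipping points.** It is not enough to impose Assumption 2.1 at the logging and target policies. Let $U_i$ be the treated fraction of $i$'s neighbors.

**Proposition 4.3.** *Let the graphs be $\Delta$-regular with $\Delta/\log n\to\infty$, and let $p<u_*<q$. The two one-hop models $Y_i=\pm\mathbf 1\{U_i>u_*\}$ have $k$-query rules with error at most $2e^{-2k(u-u_*)^2}$ under every Bernoulli($u$) policy with $u\ne u_*$. Their data distributions merge in total variation, and their values tend to $\pm1$.*

**Robustness to network misreporting.** Theorem 3.3 uses the graph only through $H$ and $\theta(S)$, so it applies to any reported graph. Spurious edges enlarge $H$, and missing edges may keep $\theta(S)$ from vanishing.

**Corollary 4.4.** *In the setting of Section 2, let $\ell(x)=\gamma x$ with $\gamma\in(0,1]$. Suppose the reported balls of some radius have size at most $H\ge2$ and truncation error at most $\varepsilon\le1$ in Assumption 2.2. Then there is an estimator with*

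$$\mathbb E|\widehat V-V(1)|\le C\big(\varepsilon^{c}+n^{-c/\log H}\big),$$

*where $c,C>0$ depend only on $\gamma$, $C_0$ and $\alpha$.*

## 5 Examples

**Cascades.** Draw a directed graph of live edges of $G$ from any distribution. Independently, let each unit be a seed, a relay or a blocker, according to its own treatment and independent private randomness. Set $Y_i=1$ if $i$ is a seed, or is a relay reached from a seed along live edges through relays. Set $Y_i=0$ otherwise. This includes the independent cascade and linear threshold models in their live-edge form (Kempe, Kleinberg and Tardos, 2003).

Suppose every unit is a seed with probability at least $\eta>0$ under both policies, and hence under every $\pi_t$. Search backward from $i$ through relays, and stop at the first seed or when no units remain. Each query ends the search with probability at least $\eta$, and the first $S$ queries lie in $B_S(i)$. The assumptions thus hold with $\ell(k)=\eta k$ and $\theta(S)=e^{-\eta S}$. On graphs of maximum degree $n^{o(1)}$, the value is identified whatever the transmission probabilities are.

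**Decaying exposures.** Wang et al. (2026) use the exposure $E_i=\sum_sw_sU_i^{(s)}$, where $U_i^{(s)}$ is the treated fraction at distance $s$. Take fixed weights summing to one and supported on nonempty shells. Drawing $s$ from these weights and then a uniform unit at distance $s$ gives a coin with bias $E_i$.

Suppose the mean responses $g_i(0,\cdot)$ and $g_i(1,\cdot)$ satisfy the Fourier condition of Lemma B.1. Read $d_i$, then apply the construction of Lemma B.2 to these coins. The resulting outcomes have mean $g_i(d_i,E_i)$ and satisfy both assumptions, with $\theta(S)=O(\sum_{s>S}w_s)$. Because the estimator is linear, Jensen's inequality transfers its error bound to the noiseless outcomes $g_i(d_i,E_i)$. The weights may decay arbitrarily slowly.

## 6 Conclusion

For the models studied here, on regular graphs with $\log n\ll\Delta=n^{o(1)}$, one series decides whether a policy value is identified without overlap. Below the threshold, the same series controls how much uncertainty remains. Our bounds match only up to constants inside the exponent, and we do not determine the exact endpoints of the identified set. The constants are conservative, and we make no claim about accuracy at practical sample sizes. Dependent logging policies and zero propensities remain open in this framework.

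## References

- Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference. *Annals of Applied Statistics* 11.
- Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Mathematica Scandinavica* 1.
- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B* 68.
- Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.
- Farias, V. F., Li, A. A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. arXiv:2206.02371.
- Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation* 33.
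- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*, Section 1.3. Springer.
- Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109.
- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Kempe, D., Kleinberg, J. and Tardos, É. (2003). Maximizing the spread of influence through a social network. *KDD*.
- Kesten, H. (1981). Analyticity properties and power law estimates of functions in percolation theory. *Journal of Statistical Physics* 25.
- Khan, S., Saveski, M. and Ugander, J. (2024). Off-policy evaluation beyond overlap: partial identification through smoothness. arXiv:2305.11812.
- Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.
- Loomba, S. and Eckles, D. (2026). Off-policy causal estimation in networks. arXiv:2609.02756.
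- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15.
- Peng, T., Ye, N. and Zheng, A. (2025). Differences-in-neighbors for network interference in experiments. arXiv:2503.02271.
- Wang, Z., Liu, Y. and Zhang, Z. (2026). Partial identification of policy values under network interference. *ICML*, PMLR 306.

## A Related Work

**Partial identification beyond overlap.** Khan et al. (2024) derive sharp Lipschitz bounds for independent units, and Wang et al. (2026) extend the approach to networks. Both assume smoothness of the response. We derive smoothness of the policy curve from the interference mechanism and determine when it yields point identification.

**Estimation under interference.** The weighting estimators of Aronow and Samii (2017) and Leung (2022) need overlap for the exposures being compared. Kandiros, Harshaw and Sävje (2026) study minimax risk when the design can be chosen, while our logging policy is fixed. Cortez-Rodriguez et al. (2023) give unbiased estimators under low-order interactions. Farias et al. (2022) and Peng, Ye and Zheng (2025) reduce bias through low-order expansions.

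The closest statistical work is Loomba and Eckles (2026). They identify Fourier levels with derivatives of the policy curve, extending the first-derivative identity of Hu, Li and Wager (2022). They give sufficient conditions for consistency and show that degree truncation has a Taylor remainder as its bias. Our $\widehat v_r$ uses their level-$r$ weight restricted to a ball. We add control of these statistics under unbounded interaction order, an extrapolation that needs no convergent Taylor series, and the converse.

**Mathematical sources.** Nacu and Peres (2005) connect exponential tails in coin simulation to analyticity, and Holtz, Nazarov and Peres (2011) connect polynomial tails to finite smoothness. Analyticity from exponential cluster tails appears in Kesten (1981), and continuation from low-order coefficients underlies Barvinok's (2016) interpolation method. The proof of Theorem 3.3 adapts Bang's (1953) proof of the Denjoy–Carleman theorem. The lower bounds use the classical convolution of boxes (Hörmander, 1983) and the Poisson product estimator (Beskos et al., 2006). To our knowledge, criterion (1) for policy identification is new.

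## B Proofs and Auxiliary Results

### B.1 Preliminaries

A profile is a continuous increasing bijection of $(0,\infty)$. The function $\rho(s)/s$ is nondecreasing and $\rho(s)/s^{3/2}$ is nonincreasing. Hence

$$s\le\rho(s)\le\rho(1)\,s^{3/2}\qquad(s\ge1).$$

Almost everywhere, $x\ell'(x)/\ell(x)\in[1/2,1]$. Substituting $s=\ell(x)$ shows that $\int^\infty ds/\rho(s)$ and $\int^\infty\sqrt{\ell(x)}\,x^{-3/2}dx$ converge together. Both integrands are monotone, so (1) is equivalent to $\Sigma(1,\infty)=\infty$.

We take rules never to repeat a query. The difference or product of a $k$-query and a $k'$-query rule is a $(k+k')$-query rule. Since $\pi_b$ has full support on a finite set, $Y_i^{(k)}(d)\to Y_i(d)$ boundedly in $L^1(\omega)$ for each $d$. This justifies the telescoping sums below.

For $t<1$ define the scores

$$\psi_{j,t}=\frac{(q_j-p_j)(D_j-p_j(t))}{p_j(t)(1-p_j(t))}.$$

Both $p_j(t)$ and $1-p_j(t)$ are at least $\alpha(1-t)$, and one is at least $1/2$. So under $\pi_t$ the scores are centered, with variance at most $\sigma_t^2=2\delta^2/\{\alpha(1-t)\}$.

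Fix $\omega$, and let $f$ be a $k$-query rule with random queried set $\mathcal Q$. The likelihood ratio of a leaf under $\pi_{t+h}$ and $\pi_t$ is $\prod_{j\in\mathcal Q}(1+h\psi_{j,t})$. Therefore

$$\frac{d^r}{dt^r}\mathbb E_t[f\mid\omega]=r!\;\mathbb E_t\big[f\,e_r(\psi_{j,t}:j\in\mathcal Q)\mid\omega\big]. \tag{4}$$

Let $M_r(s)$ be $e_r$ of the first $s$ queried scores, padded with zeros after the rule stops. For $r\ge1$ this is a martingale in $s$, with increment $M_{r-1}(s-1)$ times the $s$th score. Hence $\mathbb E_tM_r(k)^2\le\sigma_t^2\sum_{s<k}\mathbb E_tM_{r-1}(s)^2$. By induction on $r$,

$$\mathbb E_t\,e_r(\psi_{j,t}:j\in\mathcal Q)^2\le\binom kr\sigma_t^{2r}. \tag{5}$$

### B.2 Proof of Lemma 3.1

Write $Y_i=Y_i^{(1)}+\sum_{x=1,2,4,\dots}f_{i,x}$ with $f_{i,x}=Y_i^{(2x)}-Y_i^{(x)}$. Each $f_{i,x}$ is a $3x$-query rule bounded by $2$, and $n^{-1}\sum_i\mathbb E_tf_{i,x}^2\le4C_0e^{-\ell(x)}$. By (4), (5) and Cauchy–Schwarz, scale $x$ contributes at most

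$$2\sqrt{C_0}\,\sqrt{r!}\,(3x)^{r/2}e^{-\ell(x)/2}\sigma_t^r \tag{6}$$

to $\mathbb E|V^{(r)}(t)|$. Since $\ell(u)\le\ell(x)\sqrt{u/x}$ for $u\le x$,

$$\sum_{s\ge1}\log_+\frac{x}{\ell^{-1}(4s)}=\int_0^x\#\{s\ge1:4s<\ell(u)\}\,\frac{du}u\le\int_0^x\frac{\ell(u)}{4u}\,du\le\frac{\ell(x)}2 .$$

Also $\ell^{-1}(4s)\le16\,\ell^{-1}(s)$. Thus $x^re^{-\ell(x)/2}\le16^r\prod_{s\le r}\ell^{-1}(s)$, and (6) is at most

$$2\sqrt{C_0}\,e^{-\ell(x)/4}P_r\,(4\sqrt3\,\sigma_t)^r .$$

This is summable over dyadic $x$, and $4\sqrt3\,\sigma_t\le A/\sqrt{1-t}$. The term $Y_i^{(1)}$ contributes at most $1$ for $r=0$, at most $\sigma_t$ for $r=1$, and nothing for $r\ge2$. ∎

### B.3 Proof of Lemma 3.2

Take $k$ from (3), which gives $\ell(k)\ge8m$. Put $\kappa=\delta/\alpha$, so that $|\psi_j|\le\kappa$ and $r!\,|W_{i,r}|\le(H\kappa)^r$. Call $i,i'$ *near* if their balls intersect. Each unit is near at most $H^2$ units.

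Include the copy $D'$ in $\omega$. Let $X_i(d)$ be $Y_i^{(k)}$ evaluated at the assignment equal to $d$ on $B_S(i)$ and to $D'$ elsewhere. This is a $k$-query rule that reads only $B_S(i)$, and

$$\frac1n\sum_i\mathbb E|Y_i-X_i|\le\theta(S)+C_0e^{-\ell(k)}\le2C_0e^{-\ell(k)} .$$

Write $Z_i=Y_i-X_i=\sum_{x=k,2k,4k,\dots}f_{i,x}$. Here $f_{i,k}=Y_i^{(2k)}-X_i$, and $f_{i,x}=Y_i^{(2x)}-Y_i^{(x)}$ for $x>k$. Each $f_{i,x}$ is a $3x$-query rule bounded by $2$, with $n^{-1}\sum_i\mathbb E|f_{i,x}|\le3C_0e^{-\ell(x)}$.

**Step 1: The local part.** The likelihood ratio of $\pi_t$ to $\pi_0$ on $B_S(i)$ is $\prod_j(1+t\psi_j)$. So, given $\omega$, the statistic $r!\,n^{-1}\sum_iX_iW_{i,r}$ is unbiased for the $r$th derivative at $0$ of the curve generated by the $X_i$. Its summands are conditionally independent unless the units are near. Its conditional variance is therefore at most $H^2(H\kappa)^{2r}/n$.

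**Step 2: The remainder in the curve.** By (4), the $Z_i$ contribute to $V^{(r)}(0)$ a term of expected absolute value at most

$$3C_0\sum_x(3x\kappa)^re^{-\ell(x)} .$$

**Step 3: The remainder in the estimator.** Expand $\mathbb E(r!\,n^{-1}\sum_iZ_iW_{i,r})^2$. Near pairs contribute at most $4H^2(H\kappa)^{2r}/n$.

For any other pair, consider the rule $f_{i,x}f_{i',x'}$. It has depth at most $6\bar x$, where $\bar x=\max(x,x')$. Condition on $\omega$ and on its leaf, with queried set $\mathcal Q$. The balls are disjoint, and the unqueried scores remain independent and centered. Hence the conditional mean of $W_{i,r}W_{i',r}$ is

$$e_r\big(\psi_j:j\in\mathcal Q\cap B_S(i)\big)\;e_r\big(\psi_j:j\in\mathcal Q\cap B_S(i')\big),$$

which is at most $(6\bar x\kappa)^{2r}/r!^2$ in absolute value. The average of $\mathbb E|f_{i,x}f_{i',x'}|$ over all pairs is at most $6C_0e^{-\ell(\bar x)}$. There are $2b+1$ choices of $(x,x')$ with $\bar x=2^bk$. So these pairs contribute at most

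$$6C_0\sum_{b\ge0}(2b+1)\,(6\cdot2^bk\kappa)^{2r}e^{-\ell(2^bk)} .$$

**Step 4: Summation.** We have $\ell(2^bk)\ge2^{b/2}\ell(k)\ge\ell(k)+4bm\log2$. For $r\le m$ this gives $4^{br}e^{-\ell(2^bk)}\le4^{-b}e^{-\ell(k)}$. Steps 1–3 then yield

$$\mathbb E|\widehat v_r-V^{(r)}(0)|\le C\kappa^r\Big\{\frac{H^{r+1}}{\sqrt n}+(6k)^re^{-\ell(k)/2}\Big\}.$$

By (2), the first term is at most $Ce^{-m}\delta^r$. Since $r\le m\le k$, we have $(6k/\alpha)^r/r!\le\{6ek/(\alpha m)\}^m$. By (3), the second term is at most $Ce^{-m}r!\,\delta^r$. ∎

### B.4 Proof of Theorem 3.3

Write $\Sigma=\Sigma(a,m)\ge3eA$, and let $C_*$ be the larger of the constants in Lemmas 3.1 and 3.2. We show by downward induction that for $a\le r\le m$ and $0\le s<r$,

$$\mathbb E\big|(V-Q_r)^{(s)}(t_r)\big|\le C_*e^{s-r}P_s\,(A/y_r)^s. \tag{7}$$

For $r=m$ we have $y_m=1$ and $t_m=0$. Then (7) follows from Lemma 3.2, because $s!\,\delta^s\le P_sA^s$.

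Assume (7) for some $r>a$. Since $y_r-y_{r-1}=1/\{\Sigma\rho(r)\}\le y_a\le y_{r-1}$, the step $h=t_{r-1}-t_r$ satisfies $h\le3y_{r-1}/\{\Sigma\rho(r)\}$. Put $b=A/y_{r-1}$. Then $ehb\rho(r)\le1$, and $A/\sqrt{1-t}\le b$ on $[t_r,t_{r-1}]$.

The polynomial $Q_r$ has degree below $r$, so $(V-Q_r)^{(r)}=V^{(r)}$. Apply Taylor's formula with integral remainder, using (7) for the terms of order below $r$ and Lemma 3.1 for the remainder:

$$\mathbb E\big|(V-Q_r)^{(s)}(t_{r-1})\big|\le C_*\sum_{u=0}^{r-s}\frac{h^u}{u!}\,e^{s+u-r}P_{s+u}\,b^{s+u}\le C_*e^{s-r}P_s\,b^s\,e^{ehb\rho(r)} .$$

The last factor is at most $e$. The derivatives of $Q_{r-1}$ and $Q_r$ at $t_{r-1}$ agree for $s<r-1$, so (7) holds for $r-1$.

Finally let $y=y_a=1/\{\Sigma\rho(a)\}$. Then $1-t_a=y^2$ and $eAy\rho(a)\le1/3$. Expand $V-Q_a$ at $t_a$ and evaluate at $1$. By (7), the terms of order below $a$ contribute at most

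$$C_*e^{-a}\sum_{u<a}\frac{(eAy)^uP_u}{u!}\le C_*e^{-a}e^{1/3}.$$

By Lemma 3.1, the remainder contributes at most

$$C_*P_aA^a\int_{t_a}^1\frac{(1-t)^{a/2-1}}{(a-1)!}\,dt=\frac{2C_*P_a(Ay)^a}{a!}\le2C_*(3e)^{-a}.$$

The total is at most $3C_*e^{-a}$. ∎

### B.5 Hard instances

Set $\ell(0)=0$. Call $g:[0,1]\to\mathbb R$ *realizable* if

$$g(u)=\sum_{K\ge0}\beta_K\,\mathbb E\,\phi_K(X_1,\dots,X_K),\qquad\sum_K\beta_Ke^{\ell(K)}\le1,$$

where $\beta_K\ge0$, $|\phi_K|\le1$, and the $X_s$ are independent Bernoulli($u$) variables. Let $\Omega=\rho^{-1}$, with $\Omega(0)=0$.

**Lemma B.1.** *Let $\nu$ be a complex measure on $\mathbb R$ with $\int e^{5\Omega(|\xi|)}\,d|\nu|\le e^{-5}$. Then $g(u)=\operatorname{Re}\int e^{\mathrm i\xi u}\,d\nu(\xi)$ is realizable.*

*Proof.* For each $\xi$, put $\lambda=\max\{1,\ell^{-1}(\Omega(|\xi|))\}$ and $\eta=\ell(\lambda)/\lambda\le1$. Then $\xi^2\le\lambda\ell(\lambda)$ and $\ell(\lambda)\le1+\Omega(|\xi|)$. For $K\sim\text{Poisson}(\lambda)$,

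$$\mathbb E\prod_{s=1}^K\Big(1+\frac{\mathrm i\xi X_s}\lambda\Big)=e^{\mathrm i\xi u}.$$

The product has modulus at most $e^{\eta K/2}$, and $\ell(K)\le\ell(\lambda)+\eta K$. Therefore

$$\mathbb E\,e^{\eta K/2+\ell(K)}\le\exp\{\ell(\lambda)+\lambda(e^{3\eta/2}-1)\}\le e^{5\ell(\lambda)} .$$

Define $\beta_K=\int e^{-\lambda}\frac{\lambda^K}{K!}\,e^{\eta K/2}\,d|\nu|$. Let $\beta_K\phi_K$ be the real part of the $\nu$-integral of the Poisson weight times the product. Then $|\phi_K|\le1$ and $\sum_K\beta_Ke^{\ell(K)}\le1$. ∎

For the rest of this subsection, $G$ is $\Delta$-regular and the policies are as in Section 4. Put $\tau=\sqrt{\log n/\Delta}$.

**Lemma B.2.** *Let $n\ge3$. Suppose $g$ is realizable and $|g(u)|\le n^{-2}$ whenever $|u-p|\le\tau$. Let $\bar g=\mathbb E_{\pi_e}g(U_i)$. Then, for every $\theta\ge0$,*

$$R_n\ge(1-3/n)\,|\bar g|-n^{-1/2}.$$

*Proof.* Independently for each unit, draw $K$ with probability $\beta_K$, and sample $K$ neighbors uniformly with replacement. Output a sign whose mean is $\phi_K$ of their treatments. With the remaining probability, take $K=0$ and output a fair sign. All these draws are part of $\omega$.

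Interference is confined to one hop. The rule $Y_i\mathbf 1\{K\le k\}$ has error at most $\sum_{K>k}\beta_K\le e^{-\ell(k)}$ under every policy. So both assumptions hold. Given $D$, the outcomes are independent signs with means $g(U_i)$.

Compare this model with its negative. By Hoeffding's inequality, all $U_i$ lie within $\tau$ of $p$ except with probability $2/n$. The two data distributions are therefore within $3/n$ in total variation. For any estimator,

$$\mathbb E_+|\widehat V-\bar g|+\mathbb E_-|\widehat V+\bar g|\ge2(1-3/n)\,|\bar g| .$$

In each model, $V(1)$ is an average of $n$ independent variables in $[-1,1]$ with mean $\pm\bar g$. It is within $n^{-1/2}$ of that mean in expectation. ∎

**Lemma B.3.** *Let $N=\log n/\log\Delta$, and let $L$ be the least even integer with $L\ge16N$. There is $c>0$, depending only on $\ell$, such that the following hold for all large $n$.*

1. *If $\Delta\ge\log^3n$, then $R_n\ge\frac12(\delta/e)^L$.*
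2. *If $\Delta/\log n\to\infty$ and $a\ge1$ is a fixed integer with $\Sigma(a,\infty)\le\delta/220$, then $R_n\ge c\,e^{-20a}$.*
3. *If $\log^3n\le\Delta=n^{o(1)}$ and $a\in\{1,\dots,L\}$ satisfies $\Sigma(a,4L)\le\delta/220$, then $R_n\ge c\,e^{-20a}$.*

*Proof.* In every case $L=o(\log n)$, so the term $n^{-1/2}$ in Lemma B.2 is negligible.

**Part 1.** Take $g(u)=e^{-\ell(L)}(u-p)^L$, realized by $\phi_L=\prod_{s\le L}(X_s-p)$. Near $p$ it is at most $\tau^L\le\Delta^{-L/3}\le n^{-2}$. Jensen's inequality gives $\bar g\ge(\delta/e)^L$.

**A smooth plateau.** Take $T=\infty$ for part 2 and $T=80L$ for part 3. For integers $20a\le s\le T$, set $h_s=e/\rho(s/20)$. Then

$$\sum_sh_s\le20e\,\Sigma(a,T/20)\le\delta/4 .$$

Let $\chi$ be the indicator of $[q-\delta/2,\,q+\delta/2]$ convolved with the uniform densities on all the intervals $[-h_s,h_s]$. Thus $0\le\chi\le1$. It equals $1$ within $\delta/4$ of $q$ and vanishes within $\delta/4$ of $p$. In particular $\mathbb E_{\pi_e}\chi(U_i)\to1$.

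Its Fourier transform satisfies $|\widehat\chi(\xi)|\le\prod_s\min\{1,1/(h_s|\xi|)\}$. Each factor with $s\le20\,\Omega(|\xi|)$ is at most $1/e$, so

$$|\widehat\chi(\xi)|\le e^{20a-20\Omega(|\xi|)}\qquad\text{for }|\xi|\le\Xi:=\rho(T/20). \tag{8}$$

Moreover $\int e^{-15\Omega(|\xi|)}d\xi<\infty$, since $\Omega(\xi)\ge(\xi/\rho(1))^{2/3}$ for $\xi\ge\rho(1)$.

**Part 2.** Here $\Xi=\infty$. By (8) and Lemma B.1, $g=c\,e^{-20a}\chi$ is realizable. Since $\tau\to0$, Lemma B.2 applies.

**Part 3.** Now $\Xi=\rho(4L)\le8\rho(1)L^{3/2}$ and $L\to\infty$. There are at least $60L$ boxes, so $|\widehat\chi(\xi)|\le(e|\xi|/\Xi)^{-60L}$ for $|\xi|\ge\Xi$. Let $g_1$ be the part of $\chi$ with frequencies in $[-\Xi,\Xi]$. Integrating the tail bound gives

$$\sup_u\big|(\chi-g_1)^{(r)}(u)\big|\le e^{-60L}\,\Xi^{r+1}\qquad(0\le r\le L). \tag{9}$$

We next cancel the first $L$ Taylor coefficients of $g_1$ at $p$. Let $J(v)=\sum_{r<L}g_1^{(r)}(p)\,v^r/r!$. Since $\chi$ vanishes near $p$, (9) gives $|J(v)|\le e^{-60L}\,\Xi\,e^{\Xi|v|}$ for complex $v$.

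Let $F$ be the Taylor polynomial of degree $L-1$, at $z=0$, of

$$z\mapsto J\Big(\frac{L}{\mathrm i\,\Xi}\log(1+z)\Big).$$

On $|z|=1/2$ we have $|\log(1+z)|\le1$. By Cauchy's estimate, the $r$th coefficient of $F$ is at most $2^re^{-59L}\,\Xi$ in modulus. Define

$$g_2(u)=\operatorname{Re}F\big(e^{\mathrm i\Xi(u-p)/L}-1\big).$$

Then $g_1-g_2$ vanishes to order $L$ at $p$. Expanding the powers writes $g_2$ as in Lemma B.1, with a measure on $[0,\Xi]$ of total mass at most $4^Le^{-59L}\,\Xi$. Even after multiplication by $e^{5\Omega(\Xi)}=e^{20L}$, this mass is at most $1/4$ for large $n$.

By (8) and Lemma B.1, $g=c\,e^{-20a}(g_1-g_2)$ is realizable. By (9), $|g_1-g_2-\chi|\le1/2$ for large $n$, so $\bar g\ge c\,e^{-20a}/3$.

The measure representing $g$ has mass at most $1$ and lies in $[-\Xi,\Xi]$, so $|g^{(L)}|\le\Xi^L$. Hence for $|u-p|\le\tau$ and large $n$,

$$|g(u)|\le\Big(\frac{e\,\Xi\,\tau}{L}\Big)^L\le\Big(\frac{C\log n}{\sqrt\Delta}\Big)^L\le\Delta^{-L/8}\le n^{-2}.$$

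Lemma B.2 completes the proof. ∎

### B.6 Proof of Theorem 4.1

**Upper bounds.** Suppose the maximum degree $\Delta$ is $n^{o(1)}$. Fix any $a$ with $\Sigma(a,\infty)>82\delta/\sqrt\alpha$. Choose a finite $m$ with $\Sigma(a,m)\ge82\delta/\sqrt\alpha$, and then choose $S$ so that (3) holds. These choices do not depend on $n$.

Since $H\le2(\Delta+1)^S=n^{o(1)}$, condition (2) holds for large $n$. Theorem 3.3 gives $\limsup R_n\le Ce^{-a}$.

Under (1) every $a$ is allowed, so $R_n\to0$. Otherwise take $a=a_\infty(164\delta/\sqrt\alpha)$, or use $\widehat V=0$ if this is zero.

**Lower bounds.** If (1) fails, apply Lemma B.3(2) with $a=a_\infty(\delta/220)+1$. If $\Delta$ is not $n^{o(1)}$, then $N$ is bounded along a subsequence. Lemma B.3(1) keeps $R_n$ away from zero along it. ∎

### B.7 Proof of Theorem 4.2

Here $N\to\infty$. With $S=1$, the order $m=\lfloor N/3\rfloor$ is admissible for large $n$.

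If $\ell(x)/x\to0$, then $\rho(s)/s\to\infty$, so $\Sigma(m,4L)\to0$. For large $n$, Theorem 3.3 therefore applies with $a=a_N(164\delta/\sqrt\alpha)$, unless this is zero and the bound is trivial. Lemma B.3(3) applies with $a=a_N(\delta/440)+1$.

Otherwise $\ell(x)\ge\gamma x$ for some $\gamma>0$. Then $\rho(s)\le s/\sqrt\gamma$, so $\Sigma(a,m)\ge\sqrt\gamma\,\log(m/a)$. Theorem 3.3 applies with $a=\lfloor cN\rfloor$ for a small $c>0$. Lemma B.3(1) gives the reverse bound. ∎

### B.8 Proofs of Proposition 4.3 and Corollary 4.4

For Proposition 4.3, apply the threshold to the treated fraction of $\min(k,\Delta)$ fixed neighbors. This rule is exact when $k\ge\Delta$. Otherwise, Hoeffding's inequality for the two fractions bounds its error by $2e^{-2k(u-u_*)^2}$. Under the logging policy, all outcomes in both models are zero except with probability $ne^{-2\Delta(u_*-p)^2}\to0$. Under the target, $\mathbb P(U_i>u_*)\to1$. ∎

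For Corollary 4.4, fix an integer $K$ with $2\log(6e^2K/\alpha)\le\gamma K$. Take

$$m=\Big\lfloor c_1\min\Big\{\log\frac1\varepsilon,\ \frac{\log n}{\log H}\Big\}\Big\rfloor,\qquad k=Km .$$

For small $c_1$, conditions (2) and (3) hold whenever $m\ge1$. As in B.7, Theorem 3.3 applies with $a=\lfloor c_2m\rfloor$ for small $c_2$. If $a=0$, use $\widehat V=0$. ∎
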